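\documentclass{scrartcl}
\usepackage{amssymb,amsthm,amsmath,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Tracing the entropic optimal transport curve in a sublinear number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the whole curve of entropic optimal transport plans, from the
product measure up to inverse regularization $\bar\ep$, can be computed to any
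fixed accuracy in relative entropy with $\bar\ep^{5/6}$ linear solves, up to
logarithmic factors. The two marginals on $n$ points and the cost, with values in
$[0,1]$, are arbitrary, and the work per solve is nearly quadratic in $n$. In
particular, for every fixed $\theta>0$, optimal transport can be solved to
additive error $\delta$ in parallel depth $\tilde O(\delta^{-5/6})$ and work
$\tilde O(n^{2+\theta}\delta^{-5/6})$. To our knowledge, all earlier bounds on
the depth at comparable work were at least linear in $1/\delta$ or polynomial in
$n$. The method lets the regularization vary from one pair of points to another.
It controls this variation by a new convex barrier, which measures the volume of
balls in the graph of nearly tight pairs.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on finite sets $X$ and $Y$, with $n$
points in total, and let $c:X\times Y\to[0,1]$. The optimal transport problem asks
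for the least value of $\ip{c}{\ga}$ over the set $\Pi(\mu,\nu)$ of couplings.
Its \emph{entropic regularization} \cite{Cuturi} is to minimize
\begin{equation}\label{eq:intro}
 \ep\ip{c}{\ga}+H_{\mu\otimes\nu}(\ga),
\end{equation}
where $H_\pi(\ga)$ is the entropy of $\ga$ relative to $\pi$, and $\ep$ is the
inverse of the usual regularization parameter. The minimizer $\ga(\ep)$ is the
product measure at $\ep=0$. It is $\delta$-optimal for the unregularized problem
once $\ep$ is of order $\delta^{-1}\log n$.

Hiew, Nenna and Pass \cite{HNP} characterized the curve $\ep\mapsto\ga(\ep)$ by an
ordinary differential equation (ODE) and proposed to compute it by integrating
that equation; see \cite{NOP,CNOP} for semi-discrete versions. Each evaluation of
the vector field is a linear solve. Their analysis does not bound the number of
solves needed to reach a given value $\bar\ep$. It is therefore natural to ask
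whether following the curve can take fewer sequential steps than the best first
order method.

The known bounds which depend only logarithmically on $n$ show no such advantage.
Writing $\tilde O$ for bounds up to logarithmic factors, Sinkhorn's algorithm
finds a $\delta$-optimal plan in $\tilde O(\delta^{-2})$ iterations
\cite{AWR,DGK}. The first order method of Jambulapati, Sidford and Tian \cite{JST}
has parallel depth $\tilde O(\delta^{-1})$ and work $\tilde O(n^2\delta^{-1})$.
Box-constrained Newton methods \cite{CMTV,ALOW} also take
$\tilde O(\delta^{-1})$ steps \cite{BJKS}. The obstacle for a second order method
is that the Hessian is only stable while the dual potentials move by $O(1)$,
whereas they may have to travel a distance of order $\bar\ep$. Other approaches
pay a power of $n$. Interior point methods have depth $\tilde O(\sqrt n)$
\cite{LS,BGJV}, the almost linear time algorithm of \cite{CKLPPS} is sequential,
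and algebraic methods of polylogarithmic depth \cite{MVV} require the inversion of
general dense matrices.

We prove here that the linear dependence on $\bar\ep$ can be broken. Fix $\theta>0$
and $\alpha\in(0,1]$. We compute a curve of couplings which is within relative
entropy $\alpha$ of $\ga(\ep)$, simultaneously for all $\ep\in[0,\bar\ep]$, with
\[
 \text{depth }\ \tilde O\big(\bar\ep^{5/6}\alpha^{-2}\big)
 \qquad\text{and work }\ \tilde O\big(n^{2+\theta}\,\bar\ep^{5/6}\alpha^{-2}\big);
\]
see Theorem \ref{thm:main}. Consequently, optimal transport can be solved to
additive error $\delta$ in depth $\tilde O(\delta^{-5/6})$ (Corollary
\ref{cor:ot}). Another choice of parameters gives depth $n^{o(1)}\delta^{-5/6}$
and work $n^{2+o(1)}\delta^{-5/6}$. For $\delta=n^{-a}$ with any fixed $a>0$, this
improves both bounds of \cite{JST}. For $a<3/5$ the depth is also smaller than
$\sqrt n$.

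The exponent arises as follows, ignoring logarithms and taking $\alpha=1$. One step
multiplies $\ep$ by $1+h$ and has energy $h^2$. We allow the potentials to move by
$M\gg1$ in each step. Enforcing this limit changes the marginals by $h^2/M$ per
step, and by $h/M$ in total, which must be at most $1/\bar\ep$. If the mass of a
pair would grow too fast, we raise the regularization (the \emph{temperature}) of
that pair alone. The main difficulty is to bound this heating, because a pair with
almost no mass can move quickly at almost no cost in energy. We add to the dual
problem a convex barrier which detects every nearly tight pair, whatever its mass
(Lemma \ref{lem:rigid}). It bounds the total heating by $M^2h$. We can thus take
$M=\bar\ep^{1/3}$ and $h=M^{-2}$. Each of the $1/h$ steps costs $\sqrt M$ linear
solves.

Several ingredients have precedents. Perturbing a central path to permit longer
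steps is due to M\k{a}dry \cite{Madry}. Quadratic extensions and high order
penalties are used for this purpose in \cite{KLS}; see also \cite{AMV}. Those
methods give every edge a unit of weight, and so gain on sparse graphs. In a
transport problem, about $n^2$ edges share the mass of $n$ points, and our barrier
is what handles this. It is inspired by ball growing \cite{Awerbuch,MPX} and by
oblivious routing through overlapping distributions \cite{RGHZL}. We evaluate it
quickly by combining spanners \cite{ADDJS} with a sampling argument in the spirit
of \cite{KKT}. Our result is asymptotic: the logarithmic factors are large, and we
report no numerical experiments.

Section \ref{sec:setting} sets up the problem and its modification. Section
\ref{sec:barrier} constructs the barrier, and Section \ref{sec:follow} describes
and analyzes the algorithm. The appendices treat the evaluation of the barrier and
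the computation of one step.

\section{Entropic optimal transport with local temperatures}\label{sec:setting}

\subsection{The basic problem}

We regard $E=X\times Y$ as the edge set of a bipartite graph on $V=X\sqcup Y$, with
$n=|V|\ge4$. Let $b=(\mu,\nu)\in\R^V$, whose entries we may assume positive. Define
$A:\R^V\to\R^E$ by $(A\varphi)_{ij}=\varphi_i+\varphi_j$, so that $A^T\pi$ is the
pair of marginals of $\pi\in\R_+^E$. Up to a constant, \eqref{eq:intro} is
\begin{equation}\label{eq:primal}
 \boxed{\ \min_{\pi\ge0,\ A^T\pi=b}\ \cF_\ep(\pi),\qquad
 \cF_\ep(\pi)=\ep\ip{c}{\pi}+\sum_e\pi_e\log\pi_e.\ }
\end{equation}
The solution has the form $\ga(\ep)=\exp(A\varphi(\ep)-\ep c)$, and therefore
\begin{equation}\label{eq:KL}
 H_{\ga(\ep)}(\pi)=\cF_\ep(\pi)-\cF_\ep(\ga(\ep))\qquad\text{for }\pi\in\Pi(\mu,\nu).
\end{equation}
In this notation, the ODE of \cite{HNP} is
$A^T\diag(\ga)A\,\dot\varphi=A^T\diag(\ga)c$. Changing the sign of the coordinates
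in $Y$ turns any matrix $A^T\diag(\pi)A$ into a graph Laplacian. All the linear
systems below are of this form, plus a positive diagonal.

We count operations on real numbers, including $\exp$ and $\log$, at unit cost. The
\emph{work} of an algorithm is its number of operations. Its \emph{depth} is the
length of the longest chain of dependent operations. We use two known tools.
\begin{itemize}
\item[(R)] \emph{Rounding} \cite[Lemma 7]{AWR}. Let $\pi\in\R_+^E$, and let
$b'\in\R^V_+$ have the same positive mass on $X$ and on $Y$. In work $O(n^2)$ and
depth $O(\log n)$, one can find $\pi'\ge0$ with $A^T\pi'=b'$ and
$\|\pi'-\pi\|_1\le2\|A^T\pi-b'\|_1$.
\item[(S)] \emph{Linear solves} \cite{PS}. Let an $n\times n$ matrix be a Laplacian
plus a positive diagonal, with condition number at most $e^k$, where $k\ge\log n$.
A system with this matrix can be solved to relative error $e^{-k}$ in work
$n^2k^{O(1)}$ and depth $k^{O(1)}$. The algorithm is randomized. By checking
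residuals and repeating, its failure probability can be made at most $e^{-k}$.
\end{itemize}

\subsection{The modified problem}

Fix $\bar\ep\ge1$, $\alpha\in(0,1]$ and an integer $1\le L\le\sqrt{\log n}$. For a
large absolute constant $C_0$, set
\begin{gather*}
 \kappa=\lceil C_0\log(n\bar\ep/\alpha)\rceil,\qquad T=\kappa^{L+1},\qquad
 \tau=\kappa^{-L},\qquad \zeta=e^{-\kappa/4},\\
 M=T^5\bar\ep^{1/3},\qquad \rho=\frac M{T^2},\qquad \bar w=\frac{\alpha}{T^4},\qquad
 h=\frac{\bar w^2}{T^{15}M^2},\qquad \beta=\frac{\bar w}{M^3}.
\end{gather*}
For fixed $L$, both $\kappa$ and $T$ are polylogarithmic. We call a quantity
\emph{polynomial} if it is at most $(nT\bar\ep/\alpha)^C$ for an absolute constant
$C$ independent of $C_0$. We call it \emph{negligible} if it is at most $\zeta$
times a polynomial quantity. Since $\log T\le(\sqrt\kappa+1)\log\kappa$, a
negligible quantity is smaller than the inverse of any given polynomial one, once
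$C_0$ is large. We use this, and $T\ge\kappa^2\gg1$, without further comment.

A \emph{state} consists of $\ep>0$, a weight $w\in[\zeta,\bar w]$, potentials
$\varphi\in\R^V$ and temperatures $t\in[1,\infty)^E$. Its \emph{slack} and its
\emph{entropic mass} are
\begin{equation}\label{eq:state}
 s=\ep c-A\varphi,\qquad x_e=\exp(-\kappa-s_e/t_e).
\end{equation}
The algorithm keeps $\varphi$ nearly stationary for the problem
\begin{equation}\label{eq:dual}
 \boxed{\ \min_\varphi\ -b^T\varphi+\sum_et_e\exp(-\kappa-s_e/t_e)+w\,\Gamma(s),\ }
\end{equation}
where $\Gamma$ is the convex, decreasing barrier defined below. With
$y=-\nabla\Gamma\ge0$, stationarity says that $x+wy$ has marginals $b$. For
$t\equiv1$ and $w=0$, \eqref{eq:dual} is the usual dual of \eqref{eq:primal}.

\section{A barrier built from short walks}\label{sec:barrier}

\subsection{Formulation of the barrier}

At the start, each edge independently receives a random \emph{level}
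$k_e\in\{1,\dots,L\}$, with $\Pr(k_e\le k)=n^{k/L-1}$. For $s\ge-M$, the
\emph{length} of $e$ is
\[
 \ell_e=\kappa^{k_e}\sqrt{2+s_e/M}.
\]
As a function of $s_e$, it satisfies
\begin{equation}\label{eq:length}
 \ell_e\ge\kappa,\qquad 0<\ell_e'\le\frac1{2\tau M},\qquad
 -\ell_e''=\frac{\kappa^{4k_e}}{4M^2\ell_e^3}\le\frac1{4\tau M^2}.
\end{equation}
Let $F\subseteq E$. Walks in $F$ are undirected, may repeat edges, and may be
empty. Write $\ell(\omega)$ for the total length of a walk $\omega$, and
$\dist_F(e)$ for the distance in $F$ between the endpoints of $e$. Define
\[
 G^F_{ij}=\sum_{\substack{\omega:\,i\to j\text{ in }F\\ \text{at most $T$ edges}}}e^{-\ell(\omega)},
 \qquad Z_i^F=\sum_{j\in V}(G^F_{ij})^\tau,\qquad
 \Gamma_F(s)=\sum_{i\in V}b_i\log Z_i^F .
\]
One can think of $Z_i^F$ as a smoothed count of the vertices within distance
$1/\tau$ of $i$. For each $i$, the formula
\begin{equation}\label{eq:walk}
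 P_i^F(\omega)=e^{-\ell(\omega)}(G_{ij}^F)^{\tau-1}/Z_i^F,\qquad\omega:i\to j,
\end{equation}
defines a probability measure on these walks. Its endpoint has law
$p_i(j)=(G^F_{ij})^\tau/Z_i^F$. Differentiation gives
\begin{equation}\label{eq:y}
 y^F_e(s):=-\partial_e\Gamma_F(s)=\tau\ell_e'N^F_e,\qquad
 N^F_e=\sum_ib_i\,\E_{P_i^F}[\text{number of uses of }e].
\end{equation}

Let $\bar G^F$ be defined like $G^F$, without the limit on the number of edges.
Since $ne^{-\kappa}\le e^{-2}$,
\begin{equation}\label{eq:tail}
 \bar G^F_{ij}\le2,\qquad0\le\bar G^F_{ij}-G^F_{ij}\le e^{-T},\qquad Z_i^F\ge1 .
\end{equation}

The barrier in \eqref{eq:dual} is $\Gamma_E$. Evaluating it directly takes cubic
work, and the levels serve only to avoid this. Starting from $F_0=\emptyset$, let
\[
 F_k=F_{k-1}\cup\{e:\ k_e=k,\ \ell_e\le T,\ \dist_{F_{k-1}}(e)>\ell_e/2\}.
\]
We call $F(s)=F_L$ the set of \emph{active} edges. By construction,
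\begin{equation}\label{eq:span}
 \dist_{F_k}(e)\le\ell_e\qquad\text{whenever }k_e\le k\text{ and }\ell_e\le T.
\end{equation}
The next two lemmas are proved in Appendix \ref{app:active}.

\begin{lemma}\label{lem:sparse}
With probability at least $3/4$ over the levels, $|F(s)|\le T^2n^{1+1/L}$ for every
$s=\ep c-A\varphi\ge-M$ with $\ep>0$. In that case $F(s)$, and $N^{F(s)}$ and
$y^{F(s)}$ at any slack, can be computed in work $n^{2+1/L}T^{O(1)}$ and depth
$T^{O(1)}$.
\end{lemma}

\begin{lemma}\label{lem:switch}
Let $s,s'\ge-M/2$. Suppose that $s'\ge s-3\rho$ on $E$ and $|s'-s|\le3\rho$ on
$F(s)$. Then $\|y^{F(s)}(s')-y^{F(s')}(s')\|_1$ is negligible.
\end{lemma}

\subsection{Convexity and rigidity}

Fix $s\ge-M/2$. Write $F=F(s)$, $N=N^F(s)$ and $y=y^F(s)$, and introduce the
seminorm
\[
 \|d\|_s^2=\frac1{M^2}\sum_{e\in F}N_ed_e^2 .
\]
We have $\sum_eN_e\le2T$ and $0\le y\le N/(2M)$. On $F$, the bound $\ell_e\le T$
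gives $|s_e|\le MT^2/\kappa^2$. Hence
\begin{equation}\label{eq:sizes}
 \|s\|_s^2\le T^5/2,\qquad\|y\|_1\le T/M,\qquad|\ip{y}{d}|\le\sqrt T\,\|d\|_s .
\end{equation}

\begin{lemma}\label{lem:hess}
If $|s'-s|\le3\rho$ on $F$, then for all $d$,
\[
 T^{-5}\|d\|_s^2\le\nabla^2\Gamma_F(s')[d,d]\le T^2\|d\|_s^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:length}, passing from $s$ to $s'$ changes each length in $F$ by at
most $3\rho/(2\tau M)\le1/(4T)$. Each walk weight thus changes by a factor between
$e^{-1/4}$ and $e^{1/4}$. By \eqref{eq:walk}, $N'=N^F(s')$ lies between $N/2$ and
$2N$.

Let $\xi(\omega)=\sum_{e\in\omega}\ell_e'd_e$, counted with multiplicity, and let
$j$ denote the endpoint of $\omega$. With everything evaluated at $s'$,
\[
 \nabla^2\Gamma_F[d,d]=\sum_ib_i\Big(\tau\,\E_{P_i}\Var(\xi\mid j)
 +\tau^2\Var_{P_i}\E(\xi\mid j)\Big)+\tau\sum_{e\in F}N_e'\,|\ell_e''|\,d_e^2 .
\]
The first sum is nonnegative. By Cauchy--Schwarz, it is at most
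$\tau\sum_ib_i\E_{P_i}\xi^2\le\tau T\sum_eN_e'(\ell_e'd_e)^2$. Both bounds now
follow from \eqref{eq:length}, $\tau=\kappa/T$, and $\ell_e\le2T$ on $F$.
\end{proof}

The following lemma is the reason for the choice of barrier. It applies to every
nearly tight edge, active or not.

\begin{lemma}\label{lem:rigid}
For every $\psi\in\R^V$ there is $u\in\R_+^V$ with
$b^Tu\le120\,TM^2\|A\psi\|_s^2$ such that
\[
 (A\psi)_{ij}^2\le u_i+u_j\qquad\text{for every }(i,j)\in E\text{ with }s_{ij}\le M .
\]
\end{lemma}

\begin{proof}
Let $e=(i,j)$ have $s_e\le M$. Then $\ell_e\le2/\tau\le T$, so
$\dist_F(e)\le2/\tau$ by \eqref{eq:span}. Prefixing walks with a shortest path
between $i$ and $j$ shows that $(\bar G^F_{ik})^\tau$ and $(\bar G^F_{jk})^\tau$
are within a factor $e^2$, for every $k$. After normalization in $k$, they are
within a factor $e^4$. By \eqref{eq:tail}, replacing $\bar G^F$ by $G^F$ changes
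each $\tau$-th power by at most $e^{-\tau T}=e^{-\kappa}$. It follows that
\[
 \sum_k\min\{p_i(k),p_j(k)\}\ge e^{-4}-4ne^{-\kappa}\ge\frac1{60}.
\]
Let $\phi=\psi$ on $X$ and $\phi=-\psi$ on $Y$, so that
$(A\psi)_{ij}=\phi_i-\phi_j$. Define
\[
 u_i=120\sum_kp_i(k)(\phi_i-\phi_k)^2 .
\]
Multiply the inequality
$(\phi_i-\phi_j)^2\le2(\phi_i-\phi_k)^2+2(\phi_j-\phi_k)^2$ by
$\min\{p_i(k),p_j(k)\}$ and sum over $k$. This gives $(A\psi)_{ij}^2\le u_i+u_j$.

Finally, a walk $\omega:i\to k$ with at most $T$ edges satisfies
$(\phi_i-\phi_k)^2\le T\sum_{e\in\omega}(A\psi)_e^2$. Integrating against
$\sum_ib_iP_i^F$ gives the bound on $b^Tu$.
\end{proof}

\begin{remark}
The entropic Hessian has no such property. Suppose that the tight edges form two
large complete bipartite blocks, joined by a matching, and all carry the same mass.
Shifting $\phi$ on one block moves the whole matching, but costs very little, since
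the matching has very little mass. The barrier responds to this matching because it
doubles the volume of the balls.
\end{remark}

\section{Following the curve}\label{sec:follow}

\subsection{Formulation of a step}

For a state with $s\ge-M/2$, let $F$, $N$ and $y$ be as above, and put
$\tilde\ga=x+wy$. We call the state \emph{admissible} if, for some $z\in\R_+^V$,
\begin{equation}\label{eq:adm}
 \|A^T\tilde\ga-b\|_1\le\beta,\qquad t\le5\rho,\qquad t\le1+Az,\qquad b^Tz\le\bar w .
\end{equation}
The vector $z$ is used only in the analysis. In an admissible state
$\|x\|_1\le\|\tilde\ga\|_1\le2$, so \eqref{eq:state} gives
\begin{equation}\label{eq:slack}
 s_e\ge-(\kappa+1)t_e\ge-M/4 .
\end{equation}
Moreover $t-1\le A(z\wedge M)$, where $z\wedge M$ is the entrywise minimum.
Therefore
\begin{equation}\label{eq:heat}
 \ip{t-1}{\pi}\le b^Tz+M\beta\le2\bar w
 \qquad\text{whenever }\pi\ge0\text{ and }A^T\pi=A^T\tilde\ga .
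\end{equation}

The initial state is $\ep=w=\zeta$, $t\equiv1$ and $\varphi_i=\kappa/2+\log b_i$,
so that $x=e^{-\zeta c}\,\mu\otimes\nu$. There are two kinds of steps.
\begin{itemize}
\item While $w<\bar w$, we take a \emph{warm-up step}: $\sigma=0$ and
$w^+=\min\{\bar w,(1+h)w\}$.
\item Afterwards, while $\ep<\bar\ep$, we take a \emph{main step}: $\sigma=h$ and
$w^+=\bar w$.
\end{itemize}
In both cases we set $\ep^+=(1+\sigma)\ep$ and $\varphi^+=(1+\sigma)\varphi+\psi$,
where $\psi$ will be chosen in the box $B=\{\|\psi\|_\infty\le\rho\}$. There are
at most $T/h$ steps in all. The new slack is
\[
 s^+=s+d,\qquad d=\sigma s-A\psi .
\]
For an admissible state and $\psi\in B$, we have $d\ge-3\rho$ on $E$ and
$|d|\le3\rho$ on $F$. In particular $s^+\ge-M/2$, and Lemmas \ref{lem:switch} and
\ref{lem:hess} apply.

At constant temperature, $\log x_e$ would change by $a_e=-d_e/t_e$. We allow this
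up to the threshold $\bar a_e=\max\{1,-\kappa/2-\log x_e\}$, and continue linearly
beyond it:
\begin{equation}\label{eq:update}
 (x_e^+,\,t_e^+)=
 \begin{cases}
 \big(x_e\exp(a_e),\ t_e\big)&\text{if }a_e\le\bar a_e,\\[1mm]
 \Big(x_e\exp(\bar a_e)(1+a_e-\bar a_e),\ \dfrac{-s_e^+}{\kappa+\log x_e^+}\Big)&\text{if }a_e>\bar a_e .
 \end{cases}
\end{equation}
The new temperature is chosen so that \eqref{eq:state} still holds. In the second
case, we say that $e$ is \emph{heated}.

It remains to choose $\psi$. Define $q_e:\R\to\R_+$ by
\[
 q_e(0)=q_e'(0)=0,\qquad q_e''(a)=\exp(\min\{a,\bar a_e\})+M^{-1}\mathbf 1_{\{a<-1\}},
\]
and let
\[
 D(d)=\Gamma_F(s+d)-\Gamma_F(s)+\ip{y}{d},\qquad
 \Psi(\psi)=\zeta\sum_i\big(\cosh(\kappa\psi_i/\rho)-1\big).
\]
We take for $\psi$ an approximate minimizer over $B$ of the convex function
\[
 Q(\psi)=Q_+(\psi)+(w^+-w)\ip{y}{A\psi},\qquad
 Q_+(\psi)=\sum_et_ex_eq_e(a_e)+w^+D(d)+\Psi(\psi).
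\]
The three terms of $Q_+$ are nonnegative. Since
$x_eq_e'(a_e)=x_e^+-x_e-x_e(-a_e-1)_+/M$, differentiation gives
\begin{equation}\label{eq:marg}
 A^T\big(x^++w^+y^F(s^+)-\tilde\ga\big)
 =\nabla Q(\psi)-\nabla\Psi(\psi)+\frac1MA^T\big(x\,(-a-1)_+\big),
\end{equation}
where the last product is taken entrywise.

\subsection{Well-posedness of the iteration}

We show that every state produced is admissible. In the next three lemmas, the
current state is assumed to be admissible.

\begin{lemma}\label{lem:energy}
If $\psi\in B$ and $Q(\psi)\le Q(0)+e^{-3\kappa}$, then
\[
 Q_+(\psi)\le T^7h^2\,w^+/\bar w\le T^7h^2 .
\]
Moreover, $Q(0)-\min_BQ\le1$.
\end{lemma}

\begin{proof}
Consider first a main step, where $Q=Q_+$ and $w^+=\bar w$. At $\psi=0$ we have
$a_e=h(\kappa+\log x_e)\le1$. As $q_e''\le3$ on $(-\infty,1]$, Lemma
\ref{lem:hess} gives
\[
 Q(0)\le\frac32h^2\sum_et_ex_e(\kappa+\log x_e)^2+\frac12T^2h^2\|s\|_s^2 .
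\]
The edges with $x_e<e^{-2\kappa}$ make a negligible contribution to the sum. On the
others $|\kappa+\log x_e|\le\kappa+1$, and $\ip{t}{x}\le4$ by \eqref{eq:heat}.
With \eqref{eq:sizes}, we obtain $Q(0)\le T^7h^2/2$. This proves both claims.

In a warm-up step, $Q(0)=0$ and $d=-A\psi$. Lemma \ref{lem:hess} gives
$\|d\|_s^2\le2T^5D(d)$. Hence, by \eqref{eq:sizes},
\[
 (w^+-w)|\ip{y}{A\psi}|\le w^+hT^3\sqrt{2D(d)}\le\tfrac12w^+D(d)+w^+T^6h^2 .
\]
Thus $Q_+\le2Q+2w^+T^6h^2$ on $B$. Both claims follow, as $w^+\ge\zeta$.
\end{proof}

The Hessian of $Q-\Psi$ is controlled on $B$ by a single Laplacian, up to a factor
of about $M$. This leads to the following lemma, proved in Appendix
\ref{app:solve}.

\begin{lemma}\label{lem:solve}
One can find $\psi\in B$ such that $Q(\psi)\le Q(0)+e^{-3\kappa}$ and
$\|\nabla Q(\psi)\|_1$ is negligible, using $T^{O(1)}\sqrt M$ evaluations of
$\nabla Q$ and linear solves. The solves are as in \textup{(S)}, with
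$k=O(\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:step}
With this choice of $\psi$, the new state has the following properties.
\begin{enumerate}
\item[(i)] $\|A^T(\tilde\ga^+-\tilde\ga)\|_1\le\beta h/(2T)$.
\item[(ii)] $t\le t^+\le5\rho$, and $t^+\le t+Au$ for some $u\ge0$ with
$b^Tu\le\bar wh/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We bound the right side of \eqref{eq:marg}. Since $|\sinh|\le\cosh$, we have
$\|\nabla\Psi\|_1\le(\kappa/\rho)(Q_++n\zeta)$. Since $t\ge1$ and
$q_e(a)\ge(-a-1)_+$, the last term has $\ell^1$ norm at most $2Q_+/M$. Replacing
$F$ by $F(s^+)$ has a negligible effect, by Lemma \ref{lem:switch}. Lemma
\ref{lem:energy} therefore gives
\[
 \|A^T(\tilde\ga^+-\tilde\ga)\|_1\le\frac{T^{10}h^2}M=\frac{\bar w^2h}{T^5M^3}\le\frac{\beta h}{2T}.
\]

(ii) Let $e$ be heated. We have $-s_e^+=t_e(\kappa+\log x_e+a_e)$ and
\[
 \kappa/2\le\kappa+\log x_e+\bar a_e\le\kappa+\log x_e^+\le\kappa+\log x_e+a_e .
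\]
So $s_e^+<0$, and \eqref{eq:update} yields
$0\le t_e^+-t_e\le\frac2\kappa t_e(a_e-\bar a_e)$. By \eqref{eq:slack},
$-\sigma s_e\le t_e/2$. Hence
\[
 0<t_e(a_e-\bar a_e)\le(A\psi)_e-\sigma s_e-t_e\le(A\psi)_e-t_e/2 .
\]
This has two consequences. First, $t_e<2(A\psi)_e\le4\rho$, and so
$t_e^+\le5\rho$. Second, $(A\psi)_e>1/2$, and so
\[
 t_e^+-t_e\le\frac2\kappa(A\psi)_e\le(A\psi)_e^2 .
\]
Also $(1+\sigma)s_e=s_e^++(A\psi)_e<2\rho$, so $s_e\le M$. The vector $u$ of Lemma
\ref{lem:rigid} therefore satisfies $t^+\le t+Au$.

To bound $u$, note that $D(d)\le T^7h^2/\bar w$ by Lemma \ref{lem:energy}. Using
\eqref{eq:sizes} and Lemma \ref{lem:hess},
\[
 \|A\psi\|_s^2\le2h^2\|s\|_s^2+2\|d\|_s^2\le T^5h^2+4T^5D(d)\le5T^{12}h^2/\bar w .
\]
Thus $b^Tu\le T^{14}M^2h^2/\bar w=\bar wh/T$.
\end{proof}

\begin{proposition}\label{prop:adm}
All states of the iteration are admissible.
\end{proposition}

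\begin{proof}
Initially $s\ge-\kappa$, we may take $z=0$, and
$\|A^T\tilde\ga-b\|_1\le2\zeta+2\zeta\|y\|_1\le\beta/2$. There are at most $T/h$
steps. The claim follows by induction from Lemma \ref{lem:step}, adding $u$ to $z$
at each step.
\end{proof}

\subsection{Accuracy and complexity}

For each state, let $\hat\ga\in\Pi(\mu,\nu)$ be obtained from $\tilde\ga$ by the
rounding (R).

\begin{lemma}\label{lem:acc}
In an admissible state with $\ep\le2\bar\ep$, we have
$H_{\ga(\ep)}(\hat\ga)\le\alpha/4$.
\end{lemma}

\begin{proof}
By (R), there is $\pi\ge0$ with $A^T\pi=A^T\tilde\ga$ and
$\|\pi-\ga(\ep)\|_1\le2\beta$. On measures with these marginals, $\cF_\ep$ differs
by a constant from
\[
 \mathcal G(\pi)=\ip{s+\kappa}{\pi}+\sum_e\pi_e\log\pi_e .
\]
By \eqref{eq:slack}, $s_e\ge s_e/t_e-(\kappa+1)(t_e-1)$. Also
$\|\pi\|_1\ge\|x\|_1$, so $\sum_e\pi_e\log(\pi_e/x_e)\ge0$. With \eqref{eq:state}
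and \eqref{eq:heat}, this gives
\[
 \mathcal G(\pi)\ge\sum_e\pi_e\log\frac{\pi_e}{x_e}-(\kappa+1)\ip{t-1}{\pi}\ge-2(\kappa+1)\bar w .
\]
On the other hand, $r\log r$ has derivative at most $2$ on $(0,2]$. Therefore
\[
 \mathcal G(\tilde\ga)\le\sum_ex_e(s_e-s_e/t_e)+w\ip{s+\kappa+2}{y} .
\]
In the sum, terms with $s_e\le0$ are nonpositive, and each other term is at most
$x_es_e\le Me^{-\kappa}$. The last term is at most $\bar wT^3$, by
\eqref{eq:sizes}. Hence $\cF_\ep(\tilde\ga)-\cF_\ep(\pi)\le2\bar wT^3$.

It remains to account for the two roundings. If $r,r'\in[0,2]$ and
$|r-r'|=\Delta\le1$, convexity gives
$|r\log r-r'\log r'|\le\Delta(2+\log(1/\Delta))$. Summing and using Jensen's
inequality, a change of $\ell^1$ norm at most $2\beta$ alters $\cF_\ep$ by at most
$2\beta(\ep+\kappa)\le\bar w$. By \eqref{eq:KL}, we conclude that
$H_{\ga(\ep)}(\hat\ga)\le2\bar wT^3+2\bar w\le\alpha/4$.
\end{proof}

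\begin{theorem}\label{thm:main}
Let $\mu$ and $\nu$ be probability measures on $n\ge4$ points in total, and let
$c:X\times Y\to[0,1]$. Let $\bar\ep\ge1$ and $\alpha\in(0,1]$, and let $L$ be an
integer with $1\le L\le\sqrt{\log n}$. Set
\[
 \mathcal D=\bar\ep^{5/6}\,\alpha^{-2}\,\big(\log(n\bar\ep/\alpha)\big)^{CL},
\]
where $C$ is a suitable absolute constant. With probability at least $2/3$, the
algorithm above computes a piecewise constant curve
$\hat\ga:[0,\bar\ep]\to\Pi(\mu,\nu)$ such that
\[
 H_{\ga(\ep)}\big(\hat\ga(\ep)\big)\le\alpha\qquad\text{for every }\ep\in[0,\bar\ep].
\]
It uses at most $\mathcal D$ linear solves, depth $\mathcal D$ and work
$n^{2+1/L}\mathcal D$.
\end{theorem}

\begin{proof}
For $\ep<\zeta$, take $\hat\ga(\ep)=\mu\otimes\nu$. Its suboptimality in
\eqref{eq:primal} is at most $\zeta$.

Every other $\ep'\le\bar\ep$ has the form $r\ep$, where $1\le r\le1+h$ and $\ep$ is
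the parameter of some state. We use the coupling $\hat\ga$ of that state. We have
$\cF_{r\ep}(\pi)=r\cF_\ep(\pi)-(r-1)\sum_e\pi_e\log\pi_e$, and for couplings the
last sum lies in $[-2\log n,0]$. By Proposition \ref{prop:adm}, Lemma \ref{lem:acc}
and \eqref{eq:KL},
\[
 H_{\ga(\ep')}(\hat\ga)\le(1+h)\alpha/4+2h\log n\le\alpha .
\]

By Lemma \ref{lem:solve}, the number of linear solves and gradient evaluations is
at most
\[
 \frac Th\cdot T^{O(1)}\sqrt M=T^{O(1)}\,\frac{M^{5/2}}{\alpha^2}=T^{O(1)}\,\frac{\bar\ep^{5/6}}{\alpha^2}.
\]
By (S) and Lemma \ref{lem:sparse}, each takes depth $T^{O(1)}$ and work
$n^{2+1/L}T^{O(1)}$. The same holds for the other operations in a step. The event
in Lemma \ref{lem:sparse} fails with probability at most $1/4$. The probability
that any linear solve fails is negligible.
\end{proof}

\begin{corollary}\label{cor:ot}
Fix $\theta>0$. Given $\delta\in(0,1)$, a coupling $\hat\ga\in\Pi(\mu,\nu)$ with
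\[
 \ip{c}{\hat\ga}\le\min_{\pi\in\Pi(\mu,\nu)}\ip{c}{\pi}+\delta
\]
can be computed, with probability at least $2/3$, in depth
$\tilde O(\delta^{-5/6})$ and work $\tilde O(n^{2+\theta}\delta^{-5/6})$. If
$\delta\ge n^{-O(1)}$, it can also be computed in depth $n^{o(1)}\delta^{-5/6}$ and
work $n^{2+o(1)}\delta^{-5/6}$.
\end{corollary}

\begin{proof}
Take $\alpha=1$ and $\bar\ep=(1+2\log n)/\delta$. By \eqref{eq:KL}, every coupling
$\pi$ satisfies $\bar\ep\ip{c}{\hat\ga(\bar\ep)-\pi}\le1+2\log n$. For the first
claim, take $L=\min\{\lceil1/\theta\rceil,\lfloor\sqrt{\log n}\rfloor\}$. For the
second, take $L=\lfloor\sqrt{\log n}\rfloor$.
\end{proof}

\begin{remark}
The algorithm can only fail by meeting a large active set or a large residual. Both
events are detected, so independent parallel runs reduce the failure probability
exponentially. We do not know whether the exponent $5/6$ is optimal. The proof uses
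that $A\psi$ is a difference of potentials along the edges of a graph, both in
Lemma \ref{lem:rigid} and in Appendix \ref{app:solve}. It therefore does not cover
the multi-marginal and constrained problems of \cite{HNP}.
\end{remark}

\appendix

\section{Reduction to the active edges}\label{app:active}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
The expected number of edges of level $1$ is at most $n^{1+1/L}/4$. With
probability at least $7/8$, there are at most $2n^{1+1/L}$ of them.

Call $E'\subseteq E$ a \emph{threshold graph} if
$E'=\{e:c_e\le(A\varphi')_e\}$ for some $\varphi'\in\R^V$. These sets are
determined by an arrangement of at most $n^2$ hyperplanes in $\R^n$, so there are
$n^{O(n)}$ of them. Let $m=2\lceil\log_2n\rceil$. For a threshold graph $E'$ and a
set $S$ of at most $2n$ edges, let $U(E',S)$ be the set of edges of $E'$ whose
endpoints are not joined by a path of at most $m$ edges of $S$. There are
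$n^{O(n)}$ such sets $U$, and this family does not depend on the levels.

Fix $U$ and $k\ge2$, and condition on which edges have level at most $k$. Each of
them independently has level less than $k$ with probability $n^{-1/L}$. So the
probability that $U$ contains at least $J$ edges of level $k$, and none of lower
level, is at most $\exp(-Jn^{-1/L})$. Take $J=C_1n^{1+1/L}\log n$, with $C_1$ a
large absolute constant. With probability at least $7/8$, this happens for no $U$
and no $k$.

Now let $s=\ep c-A\varphi$ and $r_e=\sqrt{2+s_e/M}$. Fix $k\ge2$ and an integer
$0\le j\le\lceil\log_2T\rceil$. The set $E'=\{e:r_e\le2^j\}$ is a threshold graph.
Every graph on $n$ vertices has a subgraph with at most $2n$ edges in which the
endpoints of each original edge are joined by a path of at most $m$ edges
\cite{ADDJS}. Let $S$ be such a subgraph for the edges of $E'$ of level less than
$k$. Then $U(E',S)$ has no edge of level less than $k$. It therefore has fewer than
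$J$ edges of level $k$.

Consider an edge $e\notin U(E',S)$ of level $k$, with $2^{j-1}<r_e\le2^j$ and
$\ell_e\le T$. Its endpoints are joined by at most $m$ edges of lower level, each
of length at most $2\ell_e/\kappa$. By \eqref{eq:span},
$\dist_{F_{k-1}}(e)\le2m\ell_e/\kappa\le\ell_e/2$, so $e$ is not active. Summing
over $k$ and $j$,
\[
 |F(s)|\le2n^{1+1/L}+L(2+\log_2T)J\le T^2n^{1+1/L}.
\]

To construct $F_k$, we only need distances up to $T$ in $F_{k-1}$. These are found
by $T$ rounds of the Bellman--Ford recursion, run from all sources at once. Next,
$G^F=\sum_{j\le T}W^j$, where $W$ is the symmetric matrix with entries
$e^{-\ell_e}$ on $F$. This takes $T$ products of a dense matrix with $W$. Each
round or product has work $O(n|F|+n^2)$ and depth $O(\log n)$. Applying the chain
rule backwards through these products gives
$\partial\Gamma_F/\partial\ell_e=-\tau N_e^F$ for all $e\in F$ at the same cost.
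Entries of $G^F$ which vanish identically are omitted.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Let $F$ be either $F(s)$ or $F(s')$. We claim that, with lengths evaluated at $s'$,
\begin{equation}\label{eq:adequate}
 \ell_e\ge T/2\quad\text{or}\quad\ell_e\ge\dist_F(e)+\kappa/4\qquad\text{for every }e\notin F .
\end{equation}
For $F(s')$, this follows from the construction. For $F(s)$, note that passing from
$s$ to $s'$ shortens any edge by at most $1/(4T)$, and lengthens an edge of $F(s)$
by at most $1/(4T)$. A path showing that $e$ is inactive at $s$ has length at most
$\ell_e/2\le T/2$, and hence at most $T$ edges. This proves the claim.

It suffices to show that \eqref{eq:adequate} makes $\|y^F(s')-y^E(s')\|_1$
negligible. Write $G=G^E$ and $\bar G=\bar G^E$. Splitting walks at their first
visit to $v$ gives
$\bar G_{iv}\bar G_{vj}\le\bar G_{vv}\bar G_{ij}\le2\bar G_{ij}$. The walks from
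$i$ to $j$ which traverse $e\notin F$ from $v$ to $v'$ have total weight at most
$\bar G_{iv}e^{-\ell_e}\bar G_{v'j}$. In the first case of \eqref{eq:adequate},
this is at most $4e^{-T/2}$. In the second case $e^{-\ell_e}\le\zeta\bar G_{vv'}$,
so it is at most $4\zeta\bar G_{ij}$. Thus
\[
 G_{ij}-G^F_{ij}\le4n^2\big(e^{-T/2}+\zeta\bar G_{ij}\big).
\]
If $G_{ij}\ge e^{-T/4}$, this and \eqref{eq:tail} show that $1-G_{ij}^F/G_{ij}$ is
negligible. Otherwise $G_{ij}^\tau\le\zeta$. It follows that
\[
 P_i^E(\omega\not\subseteq F)=\sum_j\frac{G_{ij}^\tau}{Z_i^E}\Big(1-\frac{G^F_{ij}}{G_{ij}}\Big)
\]
is negligible. Since $G^F\le G$, $Z^F\le Z^E$ and $\tau<1$, formula \eqref{eq:walk}
gives $P_i^F(\omega)\ge P_i^E(\omega)$ for every walk in $F$. Hence
$\|P_i^F-P_i^E\|_1=2P_i^E(\omega\not\subseteq F)$. The conclusion follows from
\eqref{eq:y}, as walks have at most $T$ edges and $\tau\ell_e'\le1$.
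\end{proof}

\section{Calculation of one step}\label{app:solve}

We prove Lemma \ref{lem:solve}. The first subsection provides the proximal map of
$\Psi$, which the second uses in an accelerated gradient method.

\subsection{A semilinear system}

Let $K$ be a Laplacian plus a nonnegative diagonal, and let $g\in\R^V$, both with
polynomial entries. For $\lambda>0$, let $v(\lambda)$ be the unique solution of
\begin{equation}\label{eq:sinh}
 Kv+\lambda\sinh v=g .
\end{equation}
We claim that $\|v(\zeta)\|_\infty\le\kappa/2$, and that $v(\zeta)$ can be found to
within $e^{-7\kappa}$ in $\ell^\infty$ with $O(\kappa)$ linear solves.

If $v_i$ is a positive maximum of $v$, then $(Kv)_i\ge0$. This gives
$\lambda\sinh\|v(\lambda)\|_\infty\le\|g\|_\infty$, and hence the first claim. It
also gives $\|(K+\Lambda)^{-1}\Lambda\|_{\infty\to\infty}\le1$ for every positive
diagonal matrix $\Lambda$.

Take $\Lambda=\lambda\diag(\cosh v)$. Differentiating \eqref{eq:sinh} gives
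$\lambda v'(\lambda)=-(K+\Lambda)^{-1}\Lambda\tanh v(\lambda)$. So $v(\lambda)$ is
$1$-Lipschitz in $\log\lambda$, for the $\ell^\infty$ norm. Similarly, if
$v^*=v(\lambda)$ and $\|v-v^*\|_\infty\le1/2$, the Newton iterate $v^+$ from $v$
satisfies
\[
 \|v^+-v^*\|_\infty
 =\Big\|(K+\Lambda)^{-1}\Lambda\,\frac{\sinh v^*-\sinh v-(v^*-v)\cosh v}{\cosh v}\Big\|_\infty
 \le\|v-v^*\|_\infty^2 .
\]

Start from $v=0$ and $\lambda=4\|g\|_\infty+1$, where the error is at most $1/4$.
Alternately take a Newton step and replace $\lambda$ by
$\max\{\zeta,e^{-1/8}\lambda\}$. Solve each linear system to within $e^{-8\kappa}$.
The error stays at most $1/2$, and $\lambda=\zeta$ after $O(\kappa)$ rounds. A
further $O(\log\kappa)$ Newton steps give the stated accuracy. All the matrices
have eigenvalues between $\zeta$ and a polynomial quantity, so (S) applies with
$k=O(\kappa)$.

\subsection{Minimization of $Q$}

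Let $R=Q-\Psi$, and define
\[
 \mathsf L=A^T\diag\Big(\frac xt+\frac{w^+N}{M^2}\Big)A+\frac{\zeta\kappa^2}{\rho^2}I,
 \qquad\|\psi\|^2=\psi^T\mathsf L\psi .
\]
We have $x_e/M\le x_eq_e''\le3x_e+\zeta^2$ and $A^TA\preceq nI$. Together with
Lemma \ref{lem:hess} and $M\ge T^5$, this gives
\begin{equation}\label{eq:cond}
 0\preceq\nabla^2R\preceq T^2\mathsf L,\qquad\nabla^2Q\succeq\mathsf L/M
\end{equation}
almost everywhere on $B$, where $\nabla R$ is Lipschitz. Let $\psi^*$ minimize $Q$
on $B$. Lemma \ref{lem:energy} gives $\Psi(\psi^*)\le1$, so
$\|\psi^*\|_\infty\le\rho/2$ and $\nabla Q(\psi^*)=0$.

We use the accelerated method of \cite{AT,Tseng}, and recall its analysis in order
to include errors. Start from $\psi_0=\chi_0\in B$. With $\theta_k=2/(k+2)$, set
$\bar\psi_k=(1-\theta_k)\psi_k+\theta_k\chi_k$ and
\[
 m_k(\chi)=R(\bar\psi_k)+\ip{\nabla R(\bar\psi_k)}{\chi-\bar\psi_k}+\Psi(\chi).
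\]
Let $\chi_{k+1}$ approximate the minimizer over $\R^V$ of
$m_k(\chi)+\frac12\theta_kT^2\|\chi-\chi_k\|^2$, and set
$\psi_{k+1}=(1-\theta_k)\psi_k+\theta_k\chi_{k+1}$.

Put $v=\kappa\chi/\rho$ and change signs on $Y$. The equation for this minimizer
then becomes \eqref{eq:sinh} with $\lambda=\zeta$. Its data are polynomial. Indeed,
$\nabla R$ is polynomial on $B$, because $x_e\exp(\bar a_e)\le6$,
$a_e\le1+2\rho$, $x_e|s_e|/t_e\le2(\kappa+1)$ and $\|y^F\|_1\le T/M$. By the
previous subsection, the minimizer has $\ell^\infty$ norm at most $\rho/2$, and we
can compute it to within $e^{-6\kappa}$. So all iterates stay in $B$.

The functions involved are $e^\kappa$-Lipschitz on $B$ for the $\ell^\infty$ norm.
Strong convexity of the subproblem therefore gives
\[
 m_k(\chi_{k+1})+\tfrac12\theta_kT^2\big(\|\chi_{k+1}-\chi_k\|^2+\|\psi^*-\chi_{k+1}\|^2\big)
 \le m_k(\psi^*)+\tfrac12\theta_kT^2\|\psi^*-\chi_k\|^2+e^{-4\kappa}.
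\]
By \eqref{eq:cond}, we have $m_k\le Q$ on $B$, and
\[
 Q(\psi_{k+1})\le(1-\theta_k)m_k(\psi_k)+\theta_km_k(\chi_{k+1})
 +\tfrac12\theta_k^2T^2\|\chi_{k+1}-\chi_k\|^2 .
\]
Hence $\Delta_k=Q(\psi_k)-Q(\psi^*)$ satisfies
\[
 \Delta_{k+1}\le(1-\theta_k)\Delta_k
 +\tfrac12\theta_k^2T^2\big(\|\psi^*-\chi_k\|^2-\|\psi^*-\chi_{k+1}\|^2\big)+\theta_ke^{-4\kappa}.
\]
Divide by $\theta_k^2$ and sum. Since $\|\psi^*-\psi_0\|^2\le2M\Delta_0$ by
\eqref{eq:cond}, we obtain
\[
 \Delta_k\le\frac{4T^2M}{(k+1)^2}\,\Delta_0+2e^{-4\kappa}.
\]

We start from $0$, where $\Delta_0\le1$ by Lemma \ref{lem:energy}, and restart
every $\lceil3T\sqrt M\rceil$ iterations. After $O(\kappa)$ restarts, we have
$\psi\in B$ with $Q(\psi)-Q(\psi^*)\le e^{-3\kappa}$. As
$\nabla^2Q\succeq\zeta\kappa^2\rho^{-2}I$, the distance $\|\psi-\psi^*\|_2$ is at
most $e^{-11\kappa/8}$ times a polynomial quantity. Since $\nabla Q$ is
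$e^\kappa$-Lipschitz on $B$ and vanishes at $\psi^*$, the norm
$\|\nabla Q(\psi)\|_1$ is negligible. In total we have used $O(\kappa^2T\sqrt M)$
linear solves and fewer gradient evaluations. This proves Lemma \ref{lem:solve}.
\qed

\end{document}
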